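\documentclass[a4paper,3p,sort&compress,final]{elsarticle}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsfonts,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}[1]{\mathcal{#1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Best low-rank approximation of spiked tensors at every signal-to-noise ratio and the exact rate of the Riemannian Gauss--Newton method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the least squares tensor rank approximation of a large orthogonal signal in Gaussian noise, for all signal strengths and every fixed fitted rank. With probability exponentially close to one, the minimizer exists, is unique, has geometric condition number close to one, and obeys an Eckart--Young rule with an explicit threshold. The Riemannian Gauss--Newton method converges to it locally at an explicit linear rate.
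\end{abstract}

\maketitle
\allowdisplaybreaks

\section{Introduction}
Fitting a tensor rank decomposition to data is a basic \textit{parameter identification problem}. Let $d\ge3$, let $\T_n:=(\R^n)^{\otimes d}$, and let $\Var{S}\subset\T_n$ be the manifold of rank-$1$ tensors. The parameter domain is the $r$-fold product $\Var{M}:=\Var{S}\times\cdots\times\Var{S}$, and the model is $\Phi(x_1,\ldots,x_r):=x_1+\cdots+x_r$. Data $A\in\T_n$ lead to the least squares problem
\begin{equation}\label{eq_ls}
\min_{x\in\Var{M}}\ \tfrac12\|\Phi(x)-A\|^2 .
\end{equation}

The sensitivity of the parameters is measured by the geometric condition number $\kappa(x):=1/\varsigma_{\min}(\mathrm{d}_x\Phi)$, where $\varsigma_{\min}$ is the smallest singular value \cite{BC,BV}. Breiding and Vannieuwenhoven \cite{BV} bounded the linear rate of the Riemannian Gauss--Newton (RGN) method at a minimizer $x_\star$ by a multiple of $\kappa(x_\star)^2\|\Phi(x_\star)-A\|$, provided that this bound is less than one. They also found a set of data of positive measure, close to the exactly decomposable tensors, on which the minimizers have finite condition number.

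This leaves open what happens for typical noisy data. Even the existence of $x_\star$ is in doubt. Unlike its complex counterpart \cite{QML}, problem \eqref{eq_ls} can be unsolvable on an open set of tensors \cite{dSL}, and the guarantees of Evert and De Lathauwer \cite{ED} concern small perturbations of a tensor whose rank equals $r$. Moreover, noise and a wrongly chosen rank produce large residuals, which are observed to slow the Gauss--Newton method down \cite{TBAG}.

Here, we study these questions in the \textit{spiked tensor model} \cite{MR,SGC},
\begin{equation}\label{eq_model}
A_0=\beta_1w_1+\cdots+\beta_kw_k+Z,\qquad w_l=w_l^1\otimes\cdots\otimes w_l^d,\qquad \beta_1\ge\cdots\ge\beta_k\ge0,
\end{equation}
where $w_1^i,\ldots,w_k^i$ are orthonormal for each $i$, and $Z$ has independent $N(0,1/n)$ entries. The weights are fixed while $n$ grows. This is the scale at which signal and noise compete: the spectral norm of $Z$ is of order one, although $\|Z\|\approx n^{(d-1)/2}$. Since weights may vanish, we can assume $k\ge r$ and still let $r$ be smaller than, equal to, or larger than the rank of the signal. For matrices, the best approximation of \eqref{eq_model} is described by the Eckart--Young theorem and the phase transition for outlying singular values \cite{BGN}.

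In this paper, we obtain the corresponding description for tensors, together with the condition number of the minimizer and the rate of the RGN method. The result is Theorem~\ref{thm_main}. The main step in its proof is Proposition~\ref{prop_coupling}: up to a vanishing error, a spiked tensor is a typical \emph{pure noise} tensor in which $k$ nearly optimal rank-$1$ approximations have been amplified.

\section{The Riemannian Gauss--Newton method and the Weingarten map}\label{sec_rgn}
Constants never depend on $n$. We write $\|\cdot\|$ for the Euclidean norm of a tensor and the spectral norm of a matrix, and $\|\cdot\|_*$ for the nuclear norm of a matrix. The $i$th flattening of $A$ is $A_{(i)}$, and $X\cdot_iA$ is the product with a matrix $X$ in mode $i$. The group $\Gamma:=O(n)^d$ acts on $\T_n$, and we regard $\T_s\subset\T_n$ for $s\le n$.

Let $\Var{S}_1$ be the manifold of tensors $u=u^1\otimes\cdots\otimes u^d$ with unit factors. It is locally isometric to a product of $d$ spheres. Two of its elements are \textit{completely orthogonal} if their factors are orthogonal in every mode. The spectral norm of a tensor is $\|A\|_\sigma:=\max_{u\in\Var{S}_1}\ip{A}{u}$. We denote by $N_u$ the orthogonal projection onto the normal space of $\Var{S}$ at $u$, and by $H(A,u)$ the symmetric operator on $(u^1)^\perp\oplus\cdots\oplus(u^d)^\perp$ with quadratic form
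\[
(v^1,\ldots,v^d)\mapsto 2\sum_{i<j}\ip{A}{u^1\otimes\cdots\otimes v^i\otimes\cdots\otimes v^j\otimes\cdots\otimes u^d}.
\]
Note that $H(A,u)=H(N_uA,u)$ and $\|H(A,u)\|\le(d-1)\|A\|_\sigma$. The eigenvalues of $H(A,u)$ are Lipschitz in $u$ with constant $O(\|A\|_\sigma)$.

Let $\nu$ be a normal vector of an embedded submanifold $\Var{X}\subset\T_n$ at $x$. The \textit{Weingarten map} $W_{x,\nu}$ is the symmetric operator on $\mathrm{T}_x\Var{X}$ satisfying $\ip{\gamma'(0)}{W_{x,\nu}\gamma'(0)}=\ip{\nu}{\gamma''(0)}$ for all curves $\gamma$ in $\Var{X}$ with $\gamma(0)=x$. If $x$ is a nearest point of $\Var{X}$ to $x+\nu$, then $I-W_{x,\nu}\succeq0$. For $\Var{X}=\Var{S}$ and $t>0$ one has
\begin{equation}\label{eq_W}
W_{tu,\nu}=0\oplus t^{-1}H(\nu,u).
\end{equation}

One step of the RGN method \cite[Section 8.4.1]{AMS} for \eqref{eq_ls} is
\[
x\mapsto x^+:=R_x\bigl((\mathrm{d}_x\Phi)^\dagger(A-\Phi(x))\bigr),
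\]
where $R$ is a retraction. We assume that there is a constant $\gamma_R$ such that $\|R_x(\xi)-x-\xi\|\le\gamma_R\|\xi\|^2$ whenever $\|\xi\|\le1/\gamma_R$ and all terms of $x$ have norm at least $1$. An example is the retraction that acts on each term by
\begin{equation}\label{eq_retraction}
R_{tu}\Bigl(\tau u+\sum_i u^1\otimes\cdots\otimes v^i\otimes\cdots\otimes u^d\Bigr):=(t+\tau)\bigotimes_i\bigl(u^i+v^i/t\bigr),\qquad v^i\perp u^i .
\end{equation}
It is classical that curvature governs the Gauss--Newton rate \cite{RW}; see \cite{BV21} for the role of the Weingarten map in conditioning. We need a version that is uniform in $n$.

\begin{lemma}\label{lem_rgn}
Let $x_\star=(t_1u_1,\ldots,t_ru_r)$ be a critical point of \eqref{eq_ls} with $t_l\ge2$ and $t_l,\kappa(x_\star),\|A\|_\sigma\le L_0$. Put $J:=\mathrm{d}_{x_\star}\Phi$ and $\nu:=A-\Phi(x_\star)$. Then the derivative of the RGN step at $x_\star$ is $\Var{K}:=(J^*J)^{-1}\bigoplus_lW_{t_lu_l,\nu}$, and
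\[
\|x^+-x_\star\|\le\|\Var{K}\|\,\|x-x_\star\|+C\|x-x_\star\|^2\quad\text{whenever }\|x-x_\star\|\le1/C,
\]
where $C$ depends only on $d$, $r$, $L_0$ and $\gamma_R$.
\end{lemma}
\begin{proof}
Let $\psi$ be the retraction \eqref{eq_retraction} at $x_\star$. It parametrizes a neighborhood of $x_\star$ of fixed radius, and $\psi(\xi)=x_\star+\xi+O(\|\xi\|^2)$. Put $\Psi:=\Phi\circ\psi$ and $f:=\frac12\|\Psi\|^2-\ip{A}{\Psi}$. Near $0$, the derivatives of $\Psi$ in unit directions are sums of boundedly many rank-$1$ tensors of bounded norm. Hence the derivatives of $\Psi$ and $f$ up to order three are bounded. In this chart the RGN direction is $\zeta=-(\mathrm{d}_\xi\Psi^*\,\mathrm{d}_\xi\Psi)^{-1}\nabla f(\xi)$. We have $\nabla f(0)=0$ and $\nabla^2f(0)=J^*J-\bigoplus_lW_{t_lu_l,\nu}$. Therefore $x^+-x_\star=\xi+\zeta+O(\|\xi\|^2)=\Var{K}\xi+O(\|\xi\|^2)$.
\end{proof}

The Riemannian Hessian of $\ip{A}{\cdot}$ on $\Var{S}_1$ is $H(A,u)-\ip{A}{u}I$, and its third derivative along a unit speed geodesic is $O(\|A\|_\sigma)$. Taylor's theorem gives the next lemma.

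\begin{lemma}\label{lem_growth}
Let $\|A\|_\sigma\le L_0$ and $g>0$. Let $u$ be a critical point of $\ip{A}{\cdot}$ on $\Var{S}_1$ with $\|H(A,u)\|\le\ip{A}{u}-g$. Then $\ip{A}{u'}\le\ip{A}{u}-g\theta^2/4$ for all $u'$ at geodesic distance $\theta\le\theta_0$ from $u$, where $\theta_0>0$ depends only on $d$, $L_0$ and $g$.
\end{lemma}

\section{Main result: The minimizer and the rate of the RGN method}\label{sec_main}
We first define the constants. For $0<\mu<1$ let
\[
\lambda(\mu):=(d-1)\mu+\frac1\mu,\qquad q(\mu):=\sqrt{1-\mu^2},\qquad \beta(\mu):=\frac{1}{\mu\,q(\mu)^{d-2}},
\]
and $\chi(\mu):=(\mu^{-1}-\mu)^2-d(\mu^2-1-2\log\mu)$. The derivative of $\chi$ with respect to $y=\mu^2$ is $(1-y)((d-1)y-1)/y^2$, while $\chi(0^+)=\infty$ and $\chi(1)=0$. Thus $\chi$ has exactly one zero $\mu_c\in(0,1)$, and it is negative precisely on $(\mu_c,1)$. Its value at $y=\frac{3}{4(d-1)}$ is $\frac73d-\frac{49}{12}-d\log\frac{4(d-1)}{3}$, which is negative for $d=3$ and decreasing for $d\ge3$. Hence
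\begin{equation}\label{eq_muc}
(d-1)\mu_c^2<\tfrac34 .
\end{equation}
Put $\lambda_c:=\lambda(\mu_c)$, $\beta_c:=\beta(\mu_c)$ and $b:=\mu_c^{-1}-\mu_c$. Then
\begin{equation}\label{eq_b}
\lambda_c=d\mu_c+b>2\sqrt{d-1}\qquad\text{and}\qquad b^2=d(\mu_c^2-1-2\log\mu_c).
\end{equation}
The functions $\beta$ and $\lambda$ decrease strictly on $(0,\mu_c]$. Let $\mu_l\in(0,\mu_c]$ be the solution of $\beta(\mu_l)=\max\{\beta_l,\beta_c\}$, and put $\lambda_l:=\lambda(\mu_l)$ and $q_l:=q(\mu_l)$. In particular, $\lambda_1\ge\cdots\ge\lambda_k\ge\lambda_c$.

\begin{theorem}\label{thm_main}
Fix $d\ge3$, $k\ge r\ge1$, weights $\beta_1\ge\cdots\ge\beta_k\ge0$, and $\epsilon>0$. There exist $c,\delta>0$ such that for all large $n$ and every deterministic $E\in\T_n$ with $\|E\|\le\delta$, the following holds for $A=A_0+E$ with probability at least $1-e^{-cn}$.
\begin{enumerate}
\item (Well-posedness): Problem \eqref{eq_ls} has a global minimizer $x_\star=(t_1\hat u_1,\ldots,t_r\hat u_r)$, where $\hat u_l\in\Var{S}_1$. It is unique up to the order of the terms, and $\kappa(x_\star)\le1+\epsilon$.
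\item (Eckart--Young rule): In a suitable order, $|t_l-\lambda_l|\le\epsilon$ and $|\ip{\hat u_l^i}{\hat u_j^i}|\le\epsilon$ for all $i$ and $l\ne j$. Moreover,
\[
\Bigl|\,\|A\|^2-\|A-\Phi(x_\star)\|^2-\sum_{l=1}^r\lambda_l^2\,\Bigr|\le\epsilon .
\]
\item (Threshold): For the indices $l\le r$ with $\beta_l>\beta_c$ there are distinct $\pi(l)$ with $\beta_{\pi(l)}=\beta_l$ such that
\[
\bigl|\,|\ip{\hat u_l^i}{w_{\pi(l)}^i}|-q_l\,\bigr|\le\epsilon\quad\text{for all }i.
\]
For every $l\le k$ with $\beta_l<\beta_c$, we have $|\ip{\Phi(x_\star)}{w_l}|\le\epsilon$.
\item (Linear convergence): Let
\[
\varrho:=\frac{2\sqrt{d-1}}{\lambda_r}<1 .
\]
Then $\|x^+-x_\star\|\le(\varrho+\epsilon)\|x-x_\star\|$ for all $x\in\Var{M}$ with $\|x-x_\star\|\le\delta$. The rate is sharp: the derivative of the RGN step at $x_\star$ has spectral radius at least $\varrho-\epsilon$.
\end{enumerate}
\end{theorem}

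\begin{remark}
No orthogonality is imposed in \eqref{eq_ls}. The perturbation $E$ covers signals with slightly correlated factors, in particular independent random factors. The theorem does not cover strongly correlated signals, unequal dimensions, or ranks that grow with $n$, and it does not say how to find a starting point within distance $\delta$ of $x_\star$.
\end{remark}

\begin{remark}
The closest earlier result is that of Jagannath, Lopatto and Miolane \cite{JLM}, who found the threshold and the correlation of the best approximation for symmetric tensors with $k=r=1$; see also \cite{BMMN}. In that case existence is automatic. Seddik, Guillaud and Couillet \cite{SGC} derived the functions $\lambda$ and $q$ for sequences of critical points of the nonsymmetric model under convergence assumptions, without identifying the global minimizers of \eqref{eq_ls}. The detection of several spikes is treated in \cite{CHL}. The limit $\|Z\|_\sigma\to\lambda_c$, which is an input to our proof, is due to Dartois and McKenna \cite{DM} and Bates and Sohn \cite{BS}.
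\end{remark}

The proof needs two probabilistic statements, which are proved in Sections \ref{sec_noise} and \ref{sec_coupling}. The first one describes typical noise.

\begin{proposition}\label{prop_noise}
There are $\Gamma$-invariant sets $\Var{G}_n\subset\T_n$ with $\Prob(Z\in\Var{G}_n)\to1$ such that the following holds uniformly over $Z'\in\Var{G}_n$ as $n\to\infty$.
\begin{enumerate}
\item[(a)] $\|Z'\|_\sigma\to\lambda_c$.
\item[(b)] $\ip{Z'}{Q}\le\mu_c\sum_{i}\|Q_{(i)}\|_*+(b\sqrt r+o(1))\|Q\|$ for all $Q$ whose flattenings have rank at most $r$.
\item[(c)] If $u\in\Var{S}_1$ and $\ip{Z'}{u}\to\lambda_c$, then $\|H(Z',u)\|\to2\sqrt{d-1}$.
\end{enumerate}
\end{proposition}

The second one reduces the spiked model to typical noise.

\begin{proposition}\label{prop_coupling}
Let $\Var{G}_n\subset\T_n$ be any $\Gamma$-invariant sets with $\Prob(Z\in\Var{G}_n)\to1$, and let $\eta>0$. For large $n$, with probability at least $1-2e^{-n\eta^2/8}$, there are $Z'\in\Var{G}_n$ and completely orthogonal $u_1,\ldots,u_k\in\Var{S}_1$ such that
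\[
\Bigl\|A_0-Z'-\sum_{l=1}^k(\lambda_l-\lambda_c)u_l\Bigr\|\le\eta,\qquad|\ip{Z'}{u_l}-\lambda_c|\le\eta\ \text{ for all }l,
\]
and $\ip{u_l^i}{w_l^i}=q_l$ for all $i$ whenever $\beta_l>\beta_c$.
\end{proposition}

We also need two deterministic lemmas. A tensor has \textit{border rank} at most $r$ if it lies in the closure of $\Phi(\Var{M})$. The first lemma is an elementary real form of the instability of degenerate tensors of minimal border rank; compare \cite{BL}. Its proof uses a variant of the generalized Schur form of \cite{DDV}.

\begin{lemma}\label{lem_diagonal}
Let $Q\in\T_r$ have border rank at most $r$, and let $Q_{(i)}Q_{(i)}^T=I$ for all $i$. Then $Q$ is a sum of $r$ completely orthogonal elements of $\Var{S}_1$.
\end{lemma}
\begin{proof}
Given a sum of $r$ rank-$1$ tensors in $\T_r$, orthogonal changes of basis make the first factor matrix lower triangular and the others upper triangular. The entry at $(j_1,\ldots,j_d)$ then vanishes unless $j_1\ge j_i$ for all $i$. As $O(r)^d$ is compact, $Q$ has this form too in suitable orthonormal bases. Every slice of $Q$ has norm one, so $\sum(j_1-j_i)Q_{j_1\cdots j_d}^2=0$ for each $i$. All summands are nonnegative. Hence $Q$ is diagonal, with diagonal entries $\pm1$.
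\end{proof}

The second lemma is the usual matrix pencil argument; see \cite{ED} for quantitative versions.

\begin{lemma}\label{lem_pencil}
Fix $s$, and let $B_\infty=\sum_{l=1}^r\lambda_lv_l\in\T_s$ with $\lambda_l>0$ and completely orthogonal $v_l\in\Var{S}_1$. If tensors $B\in\T_s$ of border rank at most $r$ converge to $B_\infty$, then eventually $B$ has a unique decomposition into $r$ rank-$1$ terms, up to order, and these terms converge to the $\lambda_lv_l$.
\end{lemma}
\begin{proof}
Suppose first that $B$ is a sum of $r$ rank-$1$ terms. Eventually its flattenings have rank $r$, so its factor matrices $U_i$, taken with unit columns, have rank $r$. Choose two linear functionals on the last $d-2$ modes that contract $B_\infty$ to $\sum_lv_l^1(v_l^2)^T$ and $\sum_ll\,v_l^1(v_l^2)^T$. They contract $B$ to $F=U_1\Delta U_2^T$ and $F'=U_1\Delta'U_2^T$, with diagonal $\Delta$ and $\Delta'$. Eventually $F$ has rank $r$, so $F'F^\dagger=U_1\Delta'\Delta^{-1}U_1^\dagger$ converges to $\sum_ll\,v_l^1(v_l^1)^T$. The nonzero eigenvalues of the limit are simple. Hence the columns of $U_1$ are determined by $B$, up to sign and order, and converge to the $v_l^1$. The rest of each term is a row of $U_1^\dagger B_{(1)}$, so the terms are unique and converge.

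In particular, the decompositions of tensors near $B_\infty$ stay in a compact subset of $\Var{M}$. Every tensor of border rank at most $r$ near $B_\infty$ therefore lies in $\Phi(\Var{M})$, and the first case applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm_main}]
Let $B$ be a nearest point to $A$ in the closure of $\Phi(\Var{M})$. The distance to a closed set is differentiable almost everywhere, and where it is differentiable the nearest point is unique. So $B$ is almost surely unique.

Take $\Var{G}_n$ from Proposition~\ref{prop_noise} and $\delta\le\eta$. With the probability stated in Proposition~\ref{prop_coupling}, $A$ has the representation given there, with error at most $2\eta$. We show that for small $\eta$ and large $n$ this representation implies all remaining assertions except the second half of part~3. Arguing by contradiction, it suffices to take any sequence of such tensors with $n\to\infty$ and $\eta\to0$, and to obtain the assertions with errors $o(1)$ along a subsequence. Thus,
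\[
A=Z'+D+o(1),\qquad D:=\sum_{l=1}^k\alpha_lu_l,\qquad\alpha_l:=\lambda_l-\lambda_c\ge0,\qquad\ip{Z'}{u_l}\to\lambda_c .
\]

\emph{Step 1: The optimal value.} Choose orthogonal projections $\Pi_i$ of rank $r$ such that $\Pi:=\Pi_1\otimes\cdots\otimes\Pi_d$ fixes $B$. Comparing $B$ with $\sum_{l\le r}\lambda_lu_l$ gives
\begin{equation}\label{eq_lower}
\|\Pi A\|^2-\|\Pi A-B\|^2=\|A\|^2-\|A-B\|^2\ge\sum_{l\le r}\lambda_l^2-o(1).
\end{equation}
After applying an element of $\Gamma$, we may assume that $u_l=e_l^{\otimes d}$ and that the ranges of the $\Pi_i$ lie in $\R^{k+r}$. The tensor $Q:=\Pi Z'$ is bounded by Proposition~\ref{prop_noise}(a), and then $B$ is bounded by \eqref{eq_lower}. Pass to a subsequence along which $\Pi_i$, $Q$ and $B$ converge. We denote limits by a bar.

Since $\|Q\|^2=\ip{Z'}{Q}$, Proposition~\ref{prop_noise}(b) and \eqref{eq_b} give
\begin{equation}\label{eq_Q}
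\|\bar Q\|^2\le\mu_c\sum_i\|\bar Q_{(i)}\|_*+b\sqrt r\,\|\bar Q\|\le\lambda_c\sqrt r\,\|\bar Q\|,
\end{equation}
so $\|\bar Q\|^2\le r\lambda_c^2$. Put $p_l:=\frac1d\sum_i\|\bar\Pi_ie_l\|^2$. Then $0\le p_l\le1$ and $\sum_lp_l\le r$, and the inequality of arithmetic and geometric means gives $\|\bar\Pi u_l\|\le p_l^{d/2}$. As $\Pi u_l$ has rank at most one, $\ip{Q}{\Pi u_l}=\ip{Z'}{\Pi u_l}\le\|Z'\|_\sigma\|\Pi u_l\|$. Hence
\begin{equation}\label{eq_cross}
\ip{\bar Q}{\bar\Pi D}\le\lambda_c\sum_l\alpha_lp_l^{d/2}\le\lambda_c\sum_l\alpha_lp_l\le\lambda_c\sum_{l\le r}\alpha_l .
\end{equation}
Finally, $\|\bar\Pi D\|^2\le\sum_{l\le r}\alpha_l^2$, because $D_{(1)}$ has the singular values $\alpha_l$. Adding the three bounds yields $\|\bar Q+\bar\Pi D\|^2\le\sum_{l\le r}\lambda_l^2$. By \eqref{eq_lower}, all of them are equalities, $\bar B=\bar Q+\bar\Pi D$, and the last claim of part~2 holds.

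\emph{Step 2: The limit of $B$.} Equality in \eqref{eq_Q} means that $\bar Q_{(i)}\bar Q_{(i)}^T=\lambda_c^2\bar\Pi_i$ for all $i$. Since $d\ge3$, equality in \eqref{eq_cross} forces $p_l\in\{0,1\}$ whenever $\alpha_l>0$. Let $\Var{I}:=\{l\mid\alpha_l>0,\ p_l=1\}$. Then $\bar\Pi D=\sum_{l\in\Var{I}}\alpha_lu_l$, and $\ip{\bar Q}{u_l}=\lambda_c$ for $l\in\Var{I}$. The $\alpha_l$ with $l\in\Var{I}$ are the positive numbers among $\alpha_1,\ldots,\alpha_r$, counted with multiplicity.

Let $l\in\Var{I}$. In every mode, the $l$th slice of $\bar Q$ has norm $\lambda_c$, so its only nonzero entry is the diagonal one. Hence $\bar Q$ arises from $\bar B$ by rescaling slices, and it has border rank at most $r$. Lemma~\ref{lem_diagonal} shows that $\bar Q=\lambda_c(v_1+\cdots+v_r)$ with completely orthogonal $v_j\in\Var{S}_1$. For $u\in\Var{S}_1$,
\[
\sum_j\ip{v_j}{u}\le\sum_j\Bigl(\frac1d\sum_i\ip{v_j^i}{u^i}^2\Bigr)^{d/2}\le1,
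\]
and equality throughout requires $u=v_j$ for some $j$. So the $u_l$ with $l\in\Var{I}$ are among the $v_j$, and after reordering $\bar B=\sum_{l\le r}\lambda_lv_l$. Each $u_l$ with $\alpha_l>0$ and $l\notin\Var{I}$ has $p_l=0$ and is completely orthogonal to all $v_j$.

By Lemma~\ref{lem_pencil} in $\T_{k+r}$, eventually $B=\Phi(x_\star)$ with $t_l\to\lambda_l$ and $\hat u_l\to v_l$. The decomposition is unique in $\T_n$ as well, because the factors of any $r$-term decomposition span the ranges of the $\Pi_i$. This proves existence, uniqueness, part~2, and the first half of part~3.

\emph{Step 3: The condition number and the rate.} For $d\ge3$, the tangent spaces of $\Var{S}$ at completely orthogonal tensors are orthogonal. The projection onto the tangent space at $u$ is Lipschitz in $u$, uniformly in $n$. Therefore $\|J^*J-I\|\to0$, and $\kappa(x_\star)\to1$.

We have $H(v',v)=0$ if $v'=v$ or if $v'$ is completely orthogonal to $v$. Thus $H(D-\bar B,v_l)=0$, and $H(A-B,\hat u_l)=H(Z',\hat u_l)+o(1)$. Moreover, $\ip{Z'}{\hat u_l}=\ip{Q}{\hat u_l}\to\lambda_c$. By Proposition~\ref{prop_noise}(c) and \eqref{eq_W}, the norm of $W_{t_l\hat u_l,A-B}$ tends to $2\sqrt{d-1}/\lambda_l$. The operator $\Var{K}$ of Lemma~\ref{lem_rgn} is similar to a symmetric operator through $(J^*J)^{1/2}$, so both its norm and its spectral radius tend to $\varrho$. Lemma~\ref{lem_rgn} now gives part~4 for small enough $\delta$.

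\emph{Step 4: Weights below the threshold.} Let $h:=\beta_c-\beta_l>0$. Up to signs and order, $A\pm hw_l$ are models of the same kind with the same $\lambda_1,\ldots,\lambda_k$. Replacing $A$ by $A\pm hw_l$ changes $\|A\|^2-\|A-B\|^2$ by $\pm2h\ip{B}{w_l}$. Apply the last claim of part~2 with tolerance $\epsilon h$ to these three models. It follows that $|\ip{B}{w_l}|\le\epsilon$ outside an event of exponentially small probability.
\end{proof}

\section{Low-rank approximations of the noise}\label{sec_noise}
Here we prove Proposition~\ref{prop_noise}. We use the following known facts in this section and the next.

\smallskip
(F1) \emph{Concentration.} If $f$ is $1$-Lipschitz, then $\Prob(|f(Z)-\E f(Z)|\ge t)\le2e^{-nt^2/2}$ and $\E e^{t(f(Z)-\E f(Z))}\le e^{t^2/(2n)}$.

\smallskip
(F2) \emph{The spectral norm.} Let $\Omega$ be the logarithmic potential of the semicircle law on $[-2,2]$, so that $\Omega(z+z^{-1})=z^2/2-\log z$ for $0<z\le1$. By \cite[Theorem 1.1]{DM} and \cite[Corollary 2.11]{BS}, $\|Z\|_\sigma$ converges in probability to the unique positive zero of
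\[
t\mapsto\frac{1+\log(d-1)}{2}+\Omega\Bigl(\frac{t}{\sqrt{d-1}}\Bigr)-\frac{t^2}{2d}.
\]
At $t=\lambda(\mu)$ with $(d-1)\mu^2\le1$ this function equals $-\chi(\mu)/(2d)$. Hence the limit is $\lambda_c$.

\smallskip
(F3) \emph{The Hessian at a fixed point.} For fixed $u$, the matrix $H(Z,u)$ is a Gaussian Wigner matrix with zero diagonal blocks and equal row sums of variances. Its spectral distribution tends to the semicircle law of radius $2\sqrt{d-1}$, and its norm tends to $2\sqrt{d-1}$ in probability; see \cite[Lemma 2.3]{DM} for the upper bound. Consequently, if $t\to\lambda(\mu)$ and $(d-1)\mu^2<1$, then in probability
\begin{equation}\label{eq_logdet}
\frac1n\log\det\bigl(tI-H(Z,u)\bigr)\to d\Bigl(\frac{(d-1)\mu^2}{2}-\log\mu\Bigr).
\end{equation}

(F4) \emph{Counting critical points.} Let $\Var{X}\subset\T_n$ be an embedded submanifold that is closed under positive scaling, let $\Var{B}$ be a Borel subset of its normal bundle, and let $S\in\T_n$. The map $(x,\nu)\mapsto x+\nu$ has Jacobian $|\det(I-W_{x,\nu})|$. By the area formula, the expected number of $(x,\nu)\in\Var{B}$ with $x+\nu=S+Z$ is
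\begin{equation}\label{eq_tube}
\Bigl(\frac{n}{2\pi}\Bigr)^{\dim\Var{X}/2}\int_{\Var{X}}e^{-\frac n2\|P_x(x-S)\|^2}\,\E\bigl[\,|\det(I-W_{x,\nu})|\,\mathbf{1}_{\Var{B}}(x,\nu)\bigr]\,\mathrm{d}x,
\end{equation}
where $P_x$ projects onto $\mathrm{T}_x\Var{X}$ and $\nu=(I-P_x)(S+Z)$. This is the Kac--Rice formula, used for rank one in \cite{ABC,DM}.

\smallskip
We first bound the determinants that occur in \eqref{eq_tube}. Let $\det_+X:=\det X$ if $X\succeq0$, and $\det_+X:=0$ otherwise. The proof combines a factorization in the spirit of Lehner \cite{Le} with the concentration of a truncated logarithm; compare \cite{BBM}.

\begin{lemma}\label{lem_det}
Fix finitely many $X_a\in\R^{m\times m}$, and put $\Sigma(M):=\sum_a(X_aMX_a^T+X_a^TMX_a)$. Let $H:=\sum_a(X_a\otimes Y_a+X_a^T\otimes Y_a^T)$, where the $Y_a$ are independent square matrices of order $n-O(1)$ with independent $N(0,1/n)$ entries. Fix $M\succ0$ with $\|M\Sigma(I)M\|<1$. Then, uniformly over symmetric $\Lambda$ in a bounded set,
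\[
\frac{1}{2n}\log\E\,{\det}_+(\Lambda\otimes I-H)^2\le\tr(\Lambda M)-m-\log\det M-\tfrac12\tr\bigl(M\Sigma(M)\bigr)+o(1).
\]
\end{lemma}
\begin{proof}
We omit the factor $\otimes I$. The expected $*$-moments of the $Y_a$ converge to those of a free circular family \cite{Vo,Sc}. Realize this family as $\mathsf{l}_a+(\mathsf{l}_a')^*$, where $\mathsf{l}_a,\mathsf{l}'_a$ are the creation operators of orthonormal vectors on a full Fock space. The limit of $H$ is $h=L+L^*$, where $L:=\sum_a(X_a\otimes\mathsf{l}_a+X_a^T\otimes\mathsf{l}_a')$. Note that $L^*M'L=\Sigma(M')$ for every matrix $M'$. Let $\mathsf{E}$ be the matrix-valued vacuum expectation. Then $\Tr:=\tr\circ\,\mathsf{E}$ is a trace on the algebra generated by $h$ and the $m\times m$ matrices.

For $0\le\tau\le1$ put
\[
T_\tau:=M^{-1}+\tau^2\Sigma(M)-\tau h=(I-\tau ML)^*M^{-1}(I-\tau ML).
\]
The operator $ML$ is similar to $LM$, and $\|LM\|^2=\|M\Sigma(I)M\|<1$. So $T_\tau$ is positive and invertible. Since $L^*$ annihilates the vacuum, expanding in Neumann series gives $\mathsf{E}\,T_\tau^{-1}=M$. The identity $\Tr(T_\tau^{-1}T_\tau)=m$ then yields $\Tr(T_\tau^{-1}h)=\tau\tr(M\Sigma(M))$. It follows that $\frac{\mathrm{d}}{\mathrm{d}\tau}\Tr\log T_\tau=\tau\tr(M\Sigma(M))$, and so
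\[
\Tr\log T_1=-\log\det M+\tfrac12\tr\bigl(M\Sigma(M)\bigr).
\]

Choose $\theta>0$ below the spectrum of $T_1$. Let $\ell$ equal $\log$ on $[\theta,\infty)$ and its tangent line at $\theta$ on $(-\infty,\theta]$. Then $\ell$ is concave, $C^1$ and Lipschitz, and $\det_+X\le e^{\tr\ell(X)}$. With $\Lambda_1:=M^{-1}+\Sigma(M)$, concavity gives
\[
\tr\ell(\Lambda-H)\le\tr\ell(\Lambda_1-H)+\tr\bigl(\ell'(\Lambda_1-H)(\Lambda-\Lambda_1)\bigr).
\]
The limit $T_1$ of $\Lambda_1-H$ is bounded, so convergence of moments extends from polynomials to $\ell$ and $\ell'$. The expectation of the right-hand side, divided by $n$, therefore tends to $\Tr\log T_1+\tr(M(\Lambda-\Lambda_1))$, uniformly in $\Lambda$. This is the asserted bound. Finally, $\tr\ell(\Lambda-H)$ is $O(\sqrt n)$-Lipschitz in the entries of the $Y_a$. By (F1), $\E e^{2\tr\ell(\Lambda-H)}\le e^{2\E\tr\ell(\Lambda-H)+O(1)}$.
\end{proof}

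Fix $s\ge1$ and a unit tensor $C\in\T_s$ with $G_i:=C_{(i)}C_{(i)}^T\succ0$ for all $i$. We apply \eqref{eq_tube} to the cone $\Var{X}_C:=\{t\,gC\mid t>0,\ g\in\Gamma\}$. For $x\in\Var{X}_C$ and a normal vector $\nu$, let $K$ be the projection of $x+\nu$ onto the tensor product of the column spaces of the $x_{(i)}$. If $x+\nu=Z$, then $\|K\|\le s^{d/2}\|Z\|_\sigma$. By (F2), with probability tending to one, this is at most $L_0:=s^{d/2}(\lambda_c+1)$ for all $x$.

\begin{lemma}\label{lem_count}
Let $t_0>0$ and $a_C:=\mu_c\sum_i\|C_{(i)}\|_*$. The expected number of $(x,\nu)$ in the normal bundle of $\Var{X}_C$ with $x+\nu=Z$, $I-W_{x,\nu}\succeq0$, $\|x\|\ge t_0$ and $\|K\|\le L_0$ is at most
\[
\sup_{t\ge t_0}\exp\Bigl(\frac n2\bigl(sb^2-(t-a_C)^2\bigr)+o(n)\Bigr).
\]
If $s=1$, and we count only those $(tu,\nu)$ for which $(u,\nu)$ lies in a $\Gamma$-invariant Borel set $\Var{B}$, then the bound may be multiplied by $\Prob((u,N_uZ)\in\Var{B})^{1/2}$.
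\end{lemma}
\begin{proof}
By invariance we may evaluate the integrand of \eqref{eq_tube} at $x=tC$. Put $p:=n-s$. The tangent space is the orthogonal sum of a fixed subspace $\Var{V}\subset\T_s$ containing $C$, and the space $\Var{H}$ of tensors
\[
\xi=\sum_iV_i\cdot_iC,\qquad V_i\colon\R^s\to(\R^s)^\perp,\qquad\|\xi\|^2=\sum_i\tr(V_iG_iV_i^T).
\]
Hence $K=tC+\nu_0$, where $\nu_0$ is the projection of $Z$ onto $\T_s\cap\Var{V}^\perp$. The entries of $\nu$ with two indices larger than $s$ are those of $Z$, and they are independent of $\nu_0$.

Rotating mode $i$ by $\exp(\tau(V_i-V_i^T))$, for all $i$, moves $C$ with velocity $\xi$ and acceleration $-\sum_i(V_i^TV_i)\cdot_iC+2\sum_{i<j}V_i\cdot_iV_j\cdot_jC$. Therefore
\[
t\,\ip{\xi}{(I-W_{x,\nu})\xi}=\sum_i\tr(V_i\Lambda_iV_i^T)-2\sum_{i<j}\ip{Z}{V_i\cdot_iV_j\cdot_jC},
\]
where $\Lambda_i$ is the symmetric part of $K_{(i)}C_{(i)}^T$. In the entries of the $V_i$, this form has the matrix $\Lambda\otimes I_p-H$ of Lemma~\ref{lem_det}, with $m=ds$ and $\Lambda=\bigoplus_i\Lambda_i$. There is one $X_a$ for each pair $i<j$ and each $s\times s$ slice of $C$ in the modes $i,j$. It has that slice in block $(i,j)$ and is zero elsewhere.

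The compression of $I-W_{x,\nu}$ to $\Var{V}$ is bounded when $t\ge t_0$ and $\|K\|\le L_0$. By Fischer's determinant inequality,
\[
{\det}_+(I-W_{x,\nu})\le O(1)\,t^{-dsp}\prod_i(\det G_i)^{-p}\;{\det}_+(\Lambda\otimes I_p-H).
\]
The orbit $\Gamma C$ fibers over a product of $d$ Grassmannians, with fiber $O(s)^dC$ and normal Jacobian $\prod_i(\det G_i)^{-p/2}$. Each Grassmannian has volume $(2\pi e/n)^{sn/2}n^{O(1)}$, and $\dim\Var{X}_C=dsn+O(1)$. So \eqref{eq_tube} is at most
\begin{equation}\label{eq_count}
n^{O(1)}e^{dsn/2}\prod_i(\det G_i)^{-n/2}\int_{t_0}^{\infty}e^{-nt^2/2}\,\E\bigl[{\det}_+(\Lambda\otimes I_p-H)\,\mathbf{1}_{\|K\|\le L_0}\bigr]\,\mathrm{d}t .
\end{equation}
The integrand vanishes for $t>L_0$.

Take $M:=\bigoplus_iM_i$ with $M_i:=\mu_cG_i^{-1/2}$. Since $\Sigma(I)=(d-1)\bigoplus_iG_i$, we have $\|M\Sigma(I)M\|=(d-1)\mu_c^2<1$. With $C':=\sum_iM_i\cdot_iC$,
\[
\tr(\Lambda M)=\ip{K}{C'},\qquad\tr(M\Sigma(M))=\sum_{i\ne j}\ip{M_i\cdot_iC}{M_j\cdot_jC}=\|C'\|^2-ds\mu_c^2,\qquad\ip{C}{C'}=a_C .
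\]
Apply Lemma~\ref{lem_det} conditionally on $\nu_0$. As $\nu_0\perp C$,
\[
\E e^{n\ip{K}{C'}}\le\exp\Bigl(n\bigl(ta_C+\tfrac12\|C'\|^2-\tfrac12a_C^2\bigr)\Bigr).
\]
In \eqref{eq_count}, the terms with $\det G_i$ and $\|C'\|^2$ cancel. The coefficient of $n$ in the remaining exponent is
\[
\tfrac12ds\,(\mu_c^2-1-2\log\mu_c)-\tfrac12(t-a_C)^2,
\]
and \eqref{eq_b} gives the first claim. For $s=1$ we have $\nu_0=0$. The second claim then follows from the Cauchy--Schwarz inequality, because Lemma~\ref{lem_det} bounds the second moment.
\end{proof}

For $s=1$ we have $\Var{X}_C=\Var{S}$ and $a_C=\lambda_c-b$. With $t_0=\lambda_c-\eta$, the exponent in Lemma~\ref{lem_count} is at most $nb\eta+o(n)$. This proves the following lemma.

\begin{lemma}\label{lem_typical}
For every $c>0$ there is $\eta>0$ with the following property. Let $\Var{B}_n$ be $\Gamma$-invariant Borel sets with $\Prob((u,N_uZ)\in\Var{B}_n)\le2e^{-cn}$ for fixed $u$. Then, with probability tending to one, no local maximizer $u$ of $\ip{Z}{\cdot}$ on $\Var{S}_1$ with $\ip{Z}{u}\ge\lambda_c-\eta$ has $(u,N_uZ)\in\Var{B}_n$.
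\end{lemma}

\begin{proof}[Proof of Proposition~\ref{prop_noise}]
It suffices to prove each statement for $Z$ with a fixed tolerance $\epsilon>0$ and with probability tending to one. We then let $\Var{G}_n$ be the set where they hold for all tolerances $1/j$, $j\le j_n$, with $j_n\to\infty$ slowly enough. Part (a) is (F2).

For (b), take $s=r$ and fix $C$ as above. If $t=\max_{g}\ip{Z}{gC}$ is positive and attained at $g$, then $t\,gC$ is a nearest point of $\Var{X}_C$ to $Z$. By Lemma~\ref{lem_count}, $t\le a_C+b\sqrt r+\epsilon/2$ with probability tending to one. The admissible $C$ are dense in the unit sphere of $\T_r$. Both $a_C$ and $\max_g\ip{Z}{gC}$ are Lipschitz in $C$, the latter with constant $r^{d/2}\|Z\|_\sigma$. A finite net and homogeneity give (b).

For (c), let $g:=\lambda_c-2\sqrt{d-1}$ and assume $\epsilon<g$. By (F1), (F3) and Lemma~\ref{lem_typical}, the following holds with probability tending to one for every small $\eta\le g/4$: we have $\|Z\|_\sigma\le\lambda_c+\eta$, and all local maximizers $u_0$ with $\ip{Z}{u_0}\ge\lambda_c-\eta$ satisfy $\bigl|\|H(Z,u_0)\|-2\sqrt{d-1}\bigr|\le\epsilon/2$. Let $\ip{Z}{u}\ge\lambda_c-\eta$. The connected component of $u$ in this superlevel set contains a local maximizer $u_0$. By Lemma~\ref{lem_growth} with gap $g/4$, the superlevel set misses the geodesic sphere of radius $6\sqrt{\eta/g}$ around $u_0$. So $u$ lies inside this sphere. For small $\eta$, the norms of $H(Z,u)$ and $H(Z,u_0)$ then differ by at most $\epsilon/2$.
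\end{proof}

\section{From the spiked model to the noise}\label{sec_coupling}
It remains to prove Proposition~\ref{prop_coupling}. Let $X$ and $Y$ be sequences of random tensors, and let $\Gamma'$ be a subgroup of $\Gamma$. We write $X\sim_{\Gamma'}Y$ if $\E f(X)-\E f(Y)\to0$ for every sequence of $\Gamma'$-invariant $1$-Lipschitz functions $f$. If $V$ is independent of $X$ and $Y$ and has a $\Gamma'$-invariant law, then
\begin{equation}\label{eq_stable}
X\sim_{\Gamma'}Y\quad\text{implies}\quad tX+V\sim_{\Gamma'}tY+V\quad\text{for }0\le t\le1,
\end{equation}
because $x\mapsto\E f(tx+V)$ is invariant and $1$-Lipschitz. The same argument applies when $V$ lies in a larger space on which $\Gamma'$ acts. Let $\Gamma_u$ be the subgroup that fixes all factors of $u$.

We first treat one spike. In the next lemma, $\lambda u+N_uZ$ is noise conditioned to have a critical point of value $\lambda$ at $u$. Parts (b) and (c) say that a spike looks like such a critical point, with the true direction hidden at correlation $q$ from it. The use of bands around a critical point goes back to Subag \cite{Su}. Turning a first moment into a probability by counting only global maxima is an idea that appears in the work of Huang and Sellke \cite{HS}.

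\begin{lemma}\label{lem_one}
Let $0<\mu<\mu_c$, and write $\lambda,q,\beta$ for $\lambda(\mu),q(\mu),\beta(\mu)$. Let $u,w\in\Var{S}_1$ satisfy $\ip{u^i}{w^i}=q$ for all $i$. Then
\begin{enumerate}
\item[(a)] $Z\sim_\Gamma\lambda_cu+N_uZ$;
\item[(b)] $\lambda u+N_u(\beta w+Z)\sim_{\Gamma_u}\lambda u+N_uZ$;
\item[(c)] $\beta w+Z\sim_{\Gamma_w}\lambda u+N_u(\beta w+Z)$;
\item[(d)] $\beta'w+Z\sim_\Gamma\lambda_cu+N_uZ$ for every $0\le\beta'\le\beta_c$.
\end{enumerate}
\end{lemma}
\begin{proof}
In each part, let $f$ be $1$-Lipschitz and invariant under the relevant group, and let $\epsilon>0$.

(a) Let $\bar f:=\E f(\lambda_cu+N_uZ)$. By (F1), Lemma~\ref{lem_typical} applies to the set of pairs $(u',\nu)$ with $|f(\lambda_cu'+\nu)-\bar f|>\epsilon$. At a global maximizer $u'$ we have $Z=\|Z\|_\sigma u'+N_{u'}Z$. By (F2), $|f(Z)-\bar f|\le2\epsilon$ with probability tending to one. By (F1), $\E f(Z)-\bar f\to0$.

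(b) Write $w^i=qu^i+\mu v^i$ with unit vectors $v^i\perp u^i$. Probabilities of $\Gamma_u$-invariant events do not change if the $v^i$ are drawn independently and uniformly. The density of $N_u(\beta w+Z)$ with respect to the law of $N_uZ$ then has second moment $\E\exp(n\beta^2\ip{N_uw}{N_u\tilde w})$, where $\tilde w$ is an independent copy of $w$. With $\tau_i:=\ip{v^i}{\tilde v^i}$ and $z:=\mu^2/q^2$,
\[
\beta^2\ip{N_uw}{N_u\tilde w}=\mu^2\sum_{\substack{\Var{J}\subset\{1,\ldots,d\}\\|\Var{J}|\ge2}}z^{|\Var{J}|-2}\prod_{i\in\Var{J}}\tau_i\le\gamma\sum_i\tau_i^2,\qquad\gamma:=\frac{\mu^2}{d}\sum_{j=2}^d\binom djz^{j-2}.
\]
Here we used $|\prod_{i\in\Var{J}}\tau_i|\le|\Var{J}|^{-1}\sum_{i\in\Var{J}}\tau_i^2$. By \eqref{eq_muc}, the ratio of consecutive summands of $\gamma$ is at most $(d-2)z/3\le(d-2)/(4d-7)<\frac14$. Hence $\gamma<\frac{3}{4d(d-1)}\binom d2\frac43=\frac12$. The even moments of $\tau_i$ are at most those of $N(0,1/(n-1))$, so the second moment of the density stays bounded.

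By the Cauchy--Schwarz inequality, a $\Gamma_u$-invariant event whose probability tends to zero for $N_uZ$ also has vanishing probability for $\nu:=N_u(\beta w+Z)$. Together with (F1), this proves (b). Using (a), (F2) and (F3), it also shows that in probability
\begin{equation}\label{eq_nu}
\|\lambda_cu+\nu\|_\sigma\to\lambda_c,\qquad\|H(\nu,u)\|\to2\sqrt{d-1},\qquad\text{and \eqref{eq_logdet} holds for }H(\nu,u).
\end{equation}

(c) Let $\bar f:=\E f(\lambda u+\nu)$. Let $\Var{B}$ consist of the pairs $(x,\nu')$ in the normal bundle of $\Var{S}$ such that $x$ is the unique nearest point of $\Var{S}$ to $x+\nu'$, and $|f(x+\nu')-\bar f|\le\epsilon$. A tensor has at most one representation $x+\nu'$ with $(x,\nu')\in\Var{B}$. So \eqref{eq_tube}, with $S=\beta w$, is a lower bound for $\Prob(|f(\beta w+Z)-\bar f|\le\epsilon)$. We restrict the integral to
\[
\Var{U}:=\bigl\{tu'\ \big|\ |t-\lambda|\le1/n,\ \ |\ip{u'^{\,i}}{w^i}-q|\le1/n\text{ for all }i\bigr\}.
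\]

Let $x=tu'\in\Var{U}$ and $\nu':=N_{u'}(\beta w+Z)$. The integrand is $\Gamma_w$-invariant, so we may assume that $\|u'-u\|=O(1/n)$. Then $N_{u'}-N_u$ has norm $O(1/n)$ and rank $O(n)$, so $\E\|\nu'-\nu\|^2=O(n^{-2})$. Hence \eqref{eq_nu} holds for $(u',\nu')$, and $f(x+\nu')-\bar f\to0$ in probability, uniformly in $x$.

If $v\in\Var{S}_1$ satisfies $\ip{x+\nu'}{v}\ge t$, then
\[
t\le\|\lambda_cu'+\nu'\|_\sigma+(t-\lambda_c)\ip{u'}{v}.
\]
Since $\lambda>\lambda_c$, this forces $\|v-u'\|\to0$. Lemma~\ref{lem_growth} applies at $u'$ because $\lambda>2\sqrt{d-1}$, and it gives $v=u'$. Thus $(x,\nu')\in\Var{B}$ with probability tending to one. By \eqref{eq_W} and \eqref{eq_logdet}, the expectation in \eqref{eq_tube} is at least
\[
\lambda^{-dn}\exp\Bigl(dn\bigl(\tfrac12(d-1)\mu^2-\log\mu\bigr)-o(n)\Bigr).
\]
The volume of $\Var{U}$ is $\lambda^{dn}\mu^{dn}(2\pi e/n)^{dn/2}n^{O(1)}$, and on $\Var{U}$ we have
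\[
\|P_x(x-\beta w)\|^2=(\lambda-\beta q^d)^2+d\beta^2q^{2d-2}\mu^2+O(1/n)=d^2\mu^2+dq^2+O(1/n).
\]
The coefficient of $dn$ in the exponent of \eqref{eq_tube} is therefore at least
\[
\tfrac12+\log\mu-\tfrac12(d\mu^2+1-\mu^2)+\tfrac12(d-1)\mu^2-\log\mu=0 .
\]
So $|f(\beta w+Z)-\bar f|\le\epsilon$ has probability at least $e^{-o(n)}$. By (F1), $|\E f(\beta w+Z)-\bar f|\le2\epsilon$ for large $n$.

(d) By (b) and (c), $\beta w+Z\sim_\Gamma\lambda u+N_uZ$, and this relation does not depend on the choice of $u,w\in\Var{S}_1$. Both sides are $1$-Lipschitz in their weights. Letting $\mu\to\mu_c$ and using (a) gives $\beta_cw+Z\sim_\Gamma Z$. Apply \eqref{eq_stable} with $t=\beta'/\beta_c$ and $V=\sqrt{1-t^2}\,\tilde Z$, where $\tilde Z$ is an independent copy of $Z$. This gives $\beta'w+Z\sim_\Gamma Z$, and (a) concludes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop_coupling}]
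We may assume that $w_l=e_l^{\otimes d}$. Then $N_{w_l}$ deletes the entries with at least $d-1$ indices equal to $l$. We replace the spikes one at a time. For $0\le j\le k$ put
\[
A_j:=\sum_{l\le j}\lambda_lw_l+\sum_{l>j}\beta_lw_l+N_{w_1}\cdots N_{w_j}Z .
\]
Let $F_j$ be the span of $e_j,e_{k+1},\ldots,e_n$, and let $\Gamma^{(j)}:=O(F_j)^d$, acting trivially on $F_j^\perp$. The component of $A_{j-1}$ in $F_j^{\otimes d}$ is a model with one spike of weight $\beta_j$. The orthogonal component $V$ is independent of it and has a $\Gamma^{(j)}$-invariant law. The corresponding component of $A_j$ differs from $V$ only in $d(k-1)$ noise entries, hence by $o(1)$ in expected norm. Lemma~\ref{lem_one} applies in $F_j^{\otimes d}$: rescaling the variance from $1/\dim F_j$ to $1/n$ changes the weights by $o(1)$. By \eqref{eq_stable}, its conclusions persist after adding $V$.

Suppose that $\E\dist(A_j,\Var{C}_n)\to0$ for some sets $\Var{C}_n$. We claim that
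\begin{equation}\label{eq_step}
\E\dist(A_{j-1},\Theta_j\,\Var{C}_n)\to0,
\end{equation}
where $\Theta_j:=\Gamma^{(j)}$ if $\beta_j\le\beta_c$, and $\Theta_j:=\{g\in\Gamma^{(j)}\mid\ip{g_ie_j}{e_j}=q_j\text{ for all }i\}$ otherwise. Indeed, the distance to a $\Gamma'$-invariant set is a $\Gamma'$-invariant $1$-Lipschitz function. In the first case, \eqref{eq_step} therefore follows from Lemma~\ref{lem_one}(d). In the second case, pick $g\in\Theta_j$ and put $u:=gw_j$. Start from $\E\dist(gA_j,g\,\Var{C}_n)\to0$, and apply Lemma~\ref{lem_one}(b) and then (c). This gives $\E\dist(A_{j-1},\Gamma_{w_j}\Gamma_u\,g\,\Var{C}_n)\to0$, with stabilizers taken in $\Gamma^{(j)}$. Since $\Gamma_{w_j}\Gamma_u\,g\subset\Theta_j$, the claim follows.

The same replacements with all weights equal to zero show that
\[
Z\sim_\Gamma Z_0:=\lambda_c\sum_lw_l+N_{w_1}\cdots N_{w_k}Z .
\]
By (F1), $\E\dist(Z,\Var{G}_n)\to0$, and hence $\E\dist(Z_0,\Var{G}_n)\to0$. We have $\ip{Z_0}{w_l}=\lambda_c$ and $A_k=Z_0+\sum_l(\lambda_l-\lambda_c)w_l$. So the distance from $A_k$ to
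\[
\Var{C}_n:=\Bigl\{Z'+\sum_l(\lambda_l-\lambda_c)w_l\ \Big|\ Z'\in\Var{G}_n,\ |\ip{Z'}{w_l}-\lambda_c|\le\eta\text{ for all }l\Bigr\}
\]
tends to zero in probability, and by (F1) also in expectation. Iterating \eqref{eq_step} gives $\E\dist(A_0,\Theta_1\cdots\Theta_k\,\Var{C}_n)\to0$. By (F1), for large $n$ this distance is less than $\eta$ with probability at least $1-2e^{-n\eta^2/8}$.

Finally, let $g\in\Theta_1\cdots\Theta_k$ and put $u_l:=gw_l$. These tensors are completely orthogonal, and $g\,\Var{G}_n=\Var{G}_n$. The elements of $\Theta_j$ fix $e_l$ for $j\ne l$. Therefore $\ip{u_l^i}{w_l^i}=q_l$ whenever $\beta_l>\beta_c$.
\end{proof}

\section{Numerical values}
Table~\ref{tab} lists the constants of Theorem~\ref{thm_main} for small $d$. They are obtained by solving $\chi(\mu_c)=0$, not by simulation. The correlation $q(\mu_c)$ is far from zero. In contrast to the matrix case, a signal term is thus already well recovered just above the threshold.

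\begin{table}[ht]
\centering
\begin{tabular}{ccccccc}
\hline
$d$ & $\mu_c$ & $\beta_c$ & $\lambda_c$ & $q(\mu_c)$ & $2\sqrt{d-1}/\lambda_c$ & RGN steps per digit\\
\hline
$3$ & $0.596$ & $2.090$ & $2.870$ & $0.803$ & $0.9855$ & $158$\\
$4$ & $0.442$ & $2.811$ & $3.588$ & $0.897$ & $0.9654$ & $65$\\
$5$ & $0.359$ & $3.426$ & $4.222$ & $0.933$ & $0.9475$ & $43$\\
\hline
\end{tabular}
\caption{The constants at the threshold. The last two columns apply whenever $\beta_r\le\beta_c$.}
\label{tab}
\end{table}

The rate $\varrho$ depends only on the $r$th weight. It behaves like $2\sqrt{d-1}/\beta_r$ when $\beta_r$ is large, and it equals the constant in Table~\ref{tab} as soon as $r$ exceeds the number of weights above $\beta_c$. For example, let $d=3$ and take a signal with two terms of weight $10$. For $r=2$ we get $\varrho\approx0.279$, so the RGN method gains a digit in fewer than two steps. For $r=3$ it needs about $158$ steps per digit, and this remains true however strong the two terms are. In both cases the geometric condition number tends to one, so the slowdown is caused entirely by the Weingarten map at the term that fits the noise.

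\end{document}
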